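\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\half}{\frac12}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rk}{rk}

\title{Sharp Limits of High-Order Methods for $\ell_p$-Structured\\
Non-Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

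\begin{document}
\maketitle

\begin{abstract}
We study how much non-monotonicity a high-order method can tolerate in
$\ell_p$-geometry. Vyas and Bullins (2026) find an $\epsilon$-stationary point
in $O(\epsilon^{-p/s})$ iterations under the $s^{th}$-order weak Minty
(weak-MVI) condition, provided that $2\le p\le s+1$ and the weak-MVI parameter
$\rho$ is small. We obtain the rate $O(\epsilon^{-\max\{p,2\}/s})$ for all
$s\ge1$, all $1<p<\infty$ and all $\rho$ below a threshold $\rho^*_{s,p}$. The
threshold is given by a sharp moment inequality in $L_p$ and exceeds the
previous limit by a factor of at least $(s+1)2^{-1/s}$. Our main result is that
it is exact whenever $s\ge3$ and $1<p\le s+1$: above it, no randomized
algorithm has dimension-free oracle complexity. We also prove that the rate is
optimal for every $s$ and $p$, even when $\rho=0$.
\end{abstract}

\section{Introduction}

Equilibria of games, saddle points of adversarial training objectives and
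optimality conditions of smooth programs can all be written as variational
inequalities (VIs). For an operator $F:\R^d\to\R^d$ and no constraints, the
task is to find a zero of $F$. In $\ell_p$-geometry, its approximate form asks
for a point $z$ with
\begin{equation}\label{eq:goal}
\|F(z)\|_{p^*}\le\epsilon,\qquad p^*=\frac p{p-1}.
\end{equation}
Monotone VIs are solved by the extragradient method and its descendants
\citep{kor,nem}. Without any structure, exponentially many evaluations of $F$
may be needed \citep{hpv}.

The weak-MVI condition of \citet{ddj} lies between these extremes. It allows
the Minty inequality at a solution to fail by an amount controlled by a
parameter $\rho$. Their Euclidean analysis permits $\rho>0$, but for $p\ne2$ it
requires $\rho=0$. \citet{vb} reached $\rho>0$ outside Euclidean space by
passing to higher order. For operators with $s^{th}$-order smoothness constant
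$L$, their Theorem~3.3 attains \eqref{eq:goal} in $O(\epsilon^{-p/s})$
iterations, independently of $d$. It assumes $2\le p\le s+1$, and its range of
$\rho$ ends below $\frac{2}{s+1}(s!/L)^{1/s}$.

This leaves three questions. Is the restriction on $p$ necessary? Can the rate
be improved? How large can $\rho$ be in a given $\ell_p$ space before
dimension-free guarantees become impossible? We settle the first two for all
$s\ge1$ and $1<p<\infty$, and the third for all $s\ge3$ and $1<p\le s+1$.

\subsection{Our Contributions}

Write $\bar p=\max\{p,2\}$. Our results concern the quantity
\begin{equation}\label{eq:rhostar}
\rho^*_{s,p}=\frac{2s}{s+1}\left(\frac{s!}{(s+1)\,\gamma_{s,p}\,L}\right)^{1/s},
\end{equation}
where $\gamma_{s,p}\in(0,2]$ is specified in Definition~\ref{def:gamma}. For
$p\le s+1$ it is the following supremum over finitely valued real random
variables:
\begin{equation}\label{eq:dual}
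\gamma_{s,p}=\sup_{\E y=1}\frac{\|y-1\|_{L_p}}{\|y\|_{L_p}^{s+1}}.
\end{equation}

\paragraph{All geometries and a larger range.}
For $s\ge1$, $1<p<\infty$ and $\rho<\rho^*_{s,p}$, Algorithm~\ref{alg} attains
\eqref{eq:goal} in $O(\epsilon^{-\bar p/s})$ iterations
(Theorem~\ref{thm:upper}). In units of $(s!/L)^{1/s}$, our limit on $\rho$
tends to $2$ as $s$ grows, whereas that of \citet[Theorem~3.3]{vb} tends to $0$.

\paragraph{The optimal rate.}
For the same $s$ and $p$, every randomized algorithm needs
$\Omega(\epsilon^{-\bar p/s})$ queries in high dimension, even when $\rho=0$
(Theorem~\ref{thm:rate}). No span condition is imposed.

\paragraph{The exact threshold in $\ell_p$.}
For $s\ge3$, $1<p\le s+1$ and $\rho>\rho^*_{s,p}$, no number of queries that is
independent of $d$ suffices, even at a fixed accuracy
(Theorem~\ref{thm:threshold}). This covers every geometry treated by
\citet{vb} at these orders. The threshold depends on the norm: for $p>2$ it is
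strictly below its Euclidean value. For the remaining pairs $(s,p)$ we locate
the threshold within a factor $(1+\frac1s)(2s+2)^{1/s}$
(Proposition~\ref{prop:cap}).

\subsection{Additional Related Works}

For $s=1$ and $p=2$, the range $\rho<1/(4L)$ of \citet{ddj} was extended to
$\rho<1/L$ by \citet{pethick} and to $\rho<2/L$ by \citet{akw}, all in our
normalization. \citet{bi} reaches the last range with optimistic gradient
steps, and \citet{longtails} give second-order Euclidean guarantees under the
same first-order condition. We do not improve the range for $(s,p)=(1,2)$.
High-order methods for monotone VIs were developed by \citet{abjs} and
\citet{perseus}, among others, and recently accelerated to
$\widetilde O(\epsilon^{-2/(3s-1)})$ by \citet{zhang}. Under the Minty
condition, \citet{perseus} obtain $O(\epsilon^{-2/s})$ in Euclidean space.
Theorem~\ref{thm:rate} shows that no acceleration is possible there for the
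criterion \eqref{eq:goal}.

We use several existing ideas. Our half-step is that of \citet{vb} with a
different coefficient. Projection onto a separating half-space goes back to
\citet{bregman} and \citet{ss}, and was applied to Euclidean weak-MVI problems
by \citet{pethick}. Its analysis in $\ell_p$ resembles that of the $p$-norm
perceptron \citep{gls}. The lower bound on the rate combines a chain in the
spirit of \citet{cdhs} with string guessing \citep{bgp}. In the threshold
construction, we pass from average to worst-case inequalities as in the minimax
inequality of \citet{fan}, and we use a standard density argument for kernels
\citep{sfl}. The skew-symmetric quadratic equations in
Lemma~\ref{lem:realize} are a vector version of those that \citet{apy} use to
prove PPAD-hardness of quadratic VIs. Finally, \eqref{eq:dual} is a relative of
the re-centering constants studied by \citet{pinelis}.

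\section{Preliminaries}

Throughout, $s\ge1$ is an integer, $1<p<\infty$, and $|\cdot|$ is the Euclidean
norm. A point satisfying \eqref{eq:goal} is \emph{$\epsilon$-stationary}. We
work under the two assumptions of \citet{vb}.

\begin{assumption}[$s^{th}$-order weak-MVI]
There is a point $z^*$ with $F(z^*)=0$ such that
\begin{equation}\label{A1}\tag{A$_1$}
\ip{F(z),z-z^*}\ge-\frac\rho2\|F(z)\|_{p^*}^{\frac{s+1}s}
\qquad\text{for all }z\in\R^d.
\end{equation}
\end{assumption}

\begin{assumption}[$s^{th}$-order smoothness]
The operator $F$ is of class $C^{s-1}$, and its Taylor polynomial
$\cT_{s-1}(\cdot\,;z)$ of degree $s-1$ at $z$ satisfies
\begin{equation}\label{A2}\tag{A$_2$}
\|F(z')-\cT_{s-1}(z';z)\|_{p^*}\le\frac L{s!}\|z'-z\|_p^s
\qquad\text{for all }z,z'\in\R^d.
\end{equation}
\end{assumption}

A map between normed spaces has \emph{remainder constant} $M$ if it satisfies
\eqref{A2}, in those norms, with $M$ in place of $L/s!$. By Taylor's formula,
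it suffices that along every unit-speed line the derivative of order $s-1$ be
locally Lipschitz and the derivative of order $s$ have norm at most $s!M$ almost
everywhere.

\begin{definition}[Problem class and oracle]
Let $\cF_d(L,\rho,D)$ consist of the operators on $\R^d$ that satisfy
\eqref{A1} and \eqref{A2} with $\|z^*\|_p\le D$. In our upper bound, a query
returns $F,\nabla F,\dots,\nabla^{s-1}F$ at a point. In our lower bounds it may
return the whole germ of $F$ at that point, and the algorithm may be randomized
and may query and output arbitrary points. Only queries are counted.
\end{definition}

\begin{definition}[Moment constant]\label{def:gamma}
A pair $(\gamma,\mu)\in\R^2$ is \emph{feasible} if every finitely valued real
random variable $y$ satisfies
\begin{equation}\label{eq:moment}
\|y-1\|_{L_p}+\mu(\E y-1)\le\gamma\|y\|_{L_p}^{s+1}.
\end{equation}
We let $(\gamma_{s,p},\mu_{s,p})$ be a feasible pair with the least $\gamma$.
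Its existence is part of Lemma~\ref{lem:gamma}.
\end{definition}

For $\gamma>0$ put $\kappa(\gamma)=\frac s{s+1}((s+1)\gamma)^{-1/s}$. Then
$\rho^*_{s,p}=2\kappa(\gamma_{s,p})(s!/L)^{1/s}$, and a one-variable
maximization gives
\begin{equation}\label{eq:conj}
\max_v\big\{\ip{g,v}-\gamma\|v\|_p^{s+1}\big\}
=\kappa(\gamma)\|g\|_{p^*}^{\frac{s+1}s}.
\end{equation}

Given a starting point $z_0$, we use the potential
$h(z)=\frac1{\bar p}\|z-z_0\|_p^{\bar p}$. Its Bregman divergence
$\omega_h(a,b)=h(a)-h(b)-\ip{\nabla h(b),a-b}$ satisfies
\begin{equation}\label{eq:uc}
\omega_h(a,b)\ge\frac{m_p}{\bar p}\|a-b\|_p^{\bar p},\qquad
m_p=\begin{cases}p-1,&p\le2,\\2^{2-p},&p\ge2.\end{cases}
\end{equation}
For $p\le2$ see \citet{bcl}. For $p\ge2$ apply \citet[Lemma~4]{nes} to each
coordinate.

\section{Upper Bounds in $\ell_p$-Geometry}

We first record the basic properties of $\gamma_{s,p}$. We then show that it
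controls how well one high-order step separates the current point from $z^*$.

\subsection{The Moment Inequality}

\begin{lemma}\label{lem:gamma}
The pair $(2,2s+1)$ is feasible, and a feasible pair with least $\gamma$ exists.
It satisfies $\mu_{s,p}\ge1$ and
\[
\Big(\frac{s^s}{(s+1)^{s+1}}\Big)^{1/p}\le\gamma_{s,p}\le2,
\]
with equality on the left for $p=2$. If $p\le s+1$, then \eqref{eq:dual} holds.
\end{lemma}

\begin{proof}
Let $x=\|y\|_{L_p}$. For $\mu=2s+1$, the left side of \eqref{eq:moment} is at
most $2((s+1)x-s)\le2x^{s+1}$. The constants $y=0$ and $y=2$ show that every
feasible pair has $1\le\mu\le2^{s+1}\gamma-1$. Hence the feasible pairs with
$\gamma\le2$ form a nonempty compact set.

For the lower bound, let $y=1+(s\beta)^{-1/p}$ with probability $\beta$, and
choose its one other value so that $\E y=1$. As $\beta\to0$ we have
$\E|y-1|^p\to1/s$ and $\E|y|^p\to1+1/s$. Substitute these limits in
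\eqref{eq:moment}.

Now let $p\le s+1$, and let $\gamma$ be the supremum in \eqref{eq:dual}.
Clearly $0<\gamma\le\gamma_{s,p}$. Define
\[
V(t)=\inf\big\{\gamma(\E|y|^p)^{\frac{s+1}p}-(\E|y-1|^p)^{\frac1p}:\E y=t\big\}.
\]
This is finite, because the objective is at least $\gamma x^{s+1}-x-1$. The
three expectations are affine under mixtures of laws, and $(s+1)/p\ge1$, so $V$
is convex. Also $V(1)\ge0$. For a subgradient $\mu$ of $V$ at $1$ we get
$V(t)\ge\mu(t-1)$, which says that $(\gamma,\mu)$ is feasible. Finally, for
$p=2$, \eqref{eq:dual} is the maximum of $\sigma(1+\sigma^2)^{-(s+1)/2}$,
attained at $\sigma^2=1/s$.
\end{proof}

In particular $\rho^*_{s,p}<\rho^*_{s,2}$ for all $p>2$.

\begin{lemma}\label{lem:step}
Assume \eqref{A2}. For every $z$, the equation
\begin{equation}\label{eq:step}
\cT_{s-1}(z+u;z)+\frac{\mu_{s,p}L}{(s+1)!}\nabla_u\big(\|u\|_p^{s+1}\big)=0
\end{equation}
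has a solution $u$, and every solution satisfies
$\ip{F(z+u),-u}\ge\half\rho^*_{s,p}\|F(z+u)\|_{p^*}^{(s+1)/s}$.
\end{lemma}

\begin{proof}
Write $M=L/s!$ and $(\gamma,\mu)=(\gamma_{s,p},\mu_{s,p})$. The left side of
\eqref{eq:step} is continuous, and its inner product with $u$ is
$\mu M\|u\|_p^{s+1}+O(1+\|u\|_p^s)$. This is positive on a large sphere, so
Brouwer's theorem gives a solution.

If $u=0$ is a solution, then $F(z)=0$ and the claim holds for it. Otherwise let
$r=\|u\|_p$, $a=u/r$ and $a_i^*=\operatorname{sign}(a_i)|a_i|^{p-1}$. For every
$v\in\R^d$,
\begin{equation}\label{eq:vector}
\|v-a\|_p+\mu(\ip{a^*,v}-1)\le\gamma\|v\|_p^{s+1}.
\end{equation}
When no $a_i$ vanishes, this is \eqref{eq:moment} for the variable that equals
$v_i/a_i$ with probability $|a_i|^p$. The general case follows by continuity.

By \eqref{eq:step} and \eqref{A2}, the vector $g=-F(z+u)/(Mr^s)$ satisfies
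$\|g-\mu a^*\|_{p^*}\le1$. Hence \eqref{eq:vector} gives
$\ip{g,v-a}\le\gamma\|v\|_p^{s+1}$ for all $v$. By \eqref{eq:conj},
$\ip{g,a}\ge\kappa(\gamma)\|g\|_{p^*}^{(s+1)/s}$. Multiplying by $Mr^{s+1}$
proves the lemma.
\end{proof}

\subsection{Weak-MVI}

Each evaluation of $F$ yields, through \eqref{A1}, a half-space that contains
$z^*$. Algorithm~\ref{alg} evaluates $F$ at the point given by
Lemma~\ref{lem:step} and then projects onto this half-space. The two steps
interact only through the distance to the half-space, so no relation between
$p$ and $s$ is needed.

\begin{algorithm}[h]
\caption{High-order step with Bregman projection}\label{alg}
\DontPrintSemicolon
\KwIn{$s\ge1$, $1<p<\infty$, $L$, $\rho$, $z_0\in\R^d$, $K$}
\For{$k=0$ \KwTo $K-1$}{
$z_{k+\half}=z_k+u$, where $u$ solves \eqref{eq:step} at $z=z_k$\;
$g_k=F(z_{k+\half})$\;
$C_k=\{z:\ip{g_k,z_{k+\half}-z}\ge-\frac\rho2\|g_k\|_{p^*}^{(s+1)/s}\}$\;
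$z_{k+1}=\argmin_{z\in C_k}\omega_h(z,z_k)$\;
}
\Return the point $z_{k+\half}$ with the least $\|g_k\|_{p^*}$\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $s\ge1$ and $1<p<\infty$, and let $F$ satisfy \eqref{A1} and \eqref{A2}
with $0\le\rho<\rho^*_{s,p}$. The iterates of Algorithm~\ref{alg} satisfy
\[
\sum_{k=0}^{K-1}\|F(z_{k+\half})\|_{p^*}^{\bar p/s}
\le\frac1{m_p}\left(\frac{2\|z^*-z_0\|_p}{\rho^*_{s,p}-\rho}\right)^{\bar p}.
\]
Consequently, for fixed $s$, $p$ and $\rho/\rho^*_{s,p}$, it finds an
$\epsilon$-stationary point of any $F\in\cF_d(L,\rho,D)$ from $z_0=0$ with
$O\big(1+(LD^s/\epsilon)^{\bar p/s}\big)$ queries.
\end{theorem}

\begin{proof}
Add the inequality of Lemma~\ref{lem:step} to the inequality $z_{k+1}\in C_k$.
This gives
$\ip{g_k,z_k-z_{k+1}}\ge\half(\rho^*_{s,p}-\rho)\|g_k\|_{p^*}^{(s+1)/s}$.
By H\"older's inequality, or trivially if $g_k=0$,
\[
\|z_{k+1}-z_k\|_p\ge\tfrac12(\rho^*_{s,p}-\rho)\|g_k\|_{p^*}^{1/s}.
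\]
By \eqref{A1} we have $z^*\in C_k$, so optimality of the projection gives
\[
0\le\ip{\nabla h(z_{k+1})-\nabla h(z_k),z^*-z_{k+1}}
=\omega_h(z^*,z_k)-\omega_h(z^*,z_{k+1})-\omega_h(z_{k+1},z_k).
\]
Summing over $k$ and using \eqref{eq:uc}, we obtain
$m_p\sum_k\|z_{k+1}-z_k\|_p^{\bar p}\le\bar p\,\omega_h(z^*,z_0)
=\|z^*-z_0\|_p^{\bar p}$. Combining the two bounds completes the proof.
\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& Orders and norms & Limit on $\frac\rho2(L/s!)^{1/s}$ & Rate\\
\midrule
\citet{ddj} & $s=1$, $p\ne2$ & $0$ & $O(\epsilon^{-\bar p})$\\
\citet{vb} & $2\le p\le s+1$ & below $\kappa(1)/(s+1)$ & $O(\epsilon^{-p/s})$\\
This paper & $s\ge1$, $1<p<\infty$ &
$\kappa(\gamma_{s,p})\ge2^{-1/s}\kappa(1)$ & $\Theta(\epsilon^{-\bar p/s})$\\
\bottomrule
\end{tabular}
\caption{Guarantees for weak-MVI operators in $\ell_p$-geometry.}\label{tab}
\end{table}

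To verify the second row of Table~\ref{tab}, let $\nu$ be the parameter in
Theorem~3.3 of \citet{vb} and put $x=(s+1)2^\nu$. Their limit on
$\frac\rho2(L/s!)^{1/s}$ is less than $\frac1{s+1}x(x+1)^{-(s+1)/s}$, whose
maximum over $x$ is $\kappa(1)/(s+1)$.\footnote{The Euclidean range printed in
their Theorem~4.2 scales as $L^{-(s+1)/s}$, because a factor $s!/(2L)$ is
missing from the $\rho$ term in their Eq.~(4.3). With that factor restored,
the range ends below $2\kappa(1)(s!/L)^{1/s}<\rho^*_{s,2}$.}

The proofs work for any feasible pair. Thus the explicit choice $\mu=2s+1$
covers $\rho<2\kappa(2)(s!/L)^{1/s}$ for every $p$. The projection is a mirror
step whose length solves a scalar equation. As in \citet{vb}, the half-step for
$s\ge2$ is a possibly non-monotone equation. It needs no further queries, and
we make no claim about its arithmetic cost.

\section{Lower Bounds in $\ell_p$-Geometry}

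We now show that neither the rate nor, for $s\ge3$ and $p\le s+1$, the range in
Theorem~\ref{thm:upper} can be improved.

\subsection{The Rate}

\begin{theorem}\label{thm:rate}
For $s\ge1$ and $1<p<\infty$ there is $c=c(s,p)>0$ with the following property.
For all $L,D,\epsilon>0$ there is $d$ such that, if an algorithm with at most
$T$ queries finds an $\epsilon$-stationary point of every $F\in\cF_d(L,0,D)$
with probability at least $\half$, then
$T\ge c\,(LD^s/\epsilon)^{\bar p/s}-2$.
\end{theorem}

\begin{proof}[Proof sketch]
The solution is a scaled random sign vector. The operator pushes each
coordinate toward its correct value, but it vanishes on all coordinates after
the first wrong sign. A query therefore reveals at most two new signs in
expectation. Appendix~\ref{app:rate} gives the full proof.
\end{proof}

The classes $\cF_d(L,\rho,D)$ grow with $\rho$, so this bound matches
Theorem~\ref{thm:upper} for each fixed $\rho/\rho^*_{s,p}<1$.

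\subsection{The Range of $\rho$}

\begin{theorem}\label{thm:threshold}
Let $s\ge3$, $1<p\le s+1$ and $\rho>\rho^*_{s,p}$. There is $c>0$, depending
only on $s$, $p$ and $\rho L^{1/s}$, with the following property. For all $D>0$,
$T\ge1$ and $\beta>0$ there is $d$ such that every algorithm with at most $T$
queries, on some $F\in\cF_d(L,\rho,D)$, outputs a $cLD^s$-stationary point with
probability at most $\beta$.
\end{theorem}

\begin{proof}[Proof sketch]
The instances are $F_\theta=(E_\theta,0)+Q$, with a hidden index
$\theta\in\{1,\dots,N\}$. A query to $E_\theta$ makes only a bounded number of
comparisons with $\theta$. For each distribution $t$ of $\theta$ we construct a
point $W(t)$ at which the weak-MVI inequality holds on average, whatever vector
is added to $E_\theta$. When $t$ is spread out, $W(t)$ encodes its quantiles,
and most values $E_\theta(W(t))$ are cyclic shifts of a nearly worst-case Taylor
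error obtained from \eqref{eq:dual}. To move this point continuously we use
Young's convolution inequality, which again requires $p\le s+1$. Auxiliary
variables then force $t$ to be least favorable, so that the inequality holds for
every $\theta$. Finally, we realize the auxiliary system by a quadratic map $Q$,
which does not affect \eqref{A2} when $s\ge3$. Appendix~\ref{app:threshold}
gives the full proof.
\end{proof}

A simpler family, given in Appendix~\ref{app:cap}, applies to all orders and
norms.

\begin{proposition}\label{prop:cap}
The conclusion of Theorem~\ref{thm:threshold} holds for all $s\ge1$ and
$1<p<\infty$ if $\rho>2(s!/L)^{1/s}$.
\end{proposition}

The ratio of this limit to $\rho^*_{s,p}$ is at most
$1/\kappa(2)=(1+\frac1s)(2s+2)^{1/s}$, which tends to $1$ as $s$ grows.

\section{Conclusion}

For every $s\ge1$ and $1<p<\infty$, weak-MVI problems with $\rho<\rho^*_{s,p}$
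have dimension-free oracle complexity $\Theta(\epsilon^{-\max\{p,2\}/s})$. For
$s\ge3$ and $p\le s+1$, they have no dimension-free bound once
$\rho>\rho^*_{s,p}$.

We do not decide the endpoint $\rho=\rho^*_{s,p}$, and we do not determine the
exact threshold in general for $s\le2$ or $p>s+1$. Some restriction in
Theorem~\ref{thm:threshold} is necessary, since $\rho^*_{1,2}=1/L$ while
\citet{akw} reach $2/L$. The dimension in that theorem is very large and we have
not quantified it, so bounds that grow slowly with $d$ are not excluded just
above the threshold.

\appendix
\section*{Appendix}

We write $q=p^*$ and $[N]=\{1,\dots,N\}$. Fix a smooth function
$\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,\half]$ and $0$ on $[1,\infty)$.
On a finite set with positive weights, a diagonal rescaling turns $L_p$, $L_q$
and their pairing into $\ell_p$, $\ell_q$ and the dot product. We may therefore
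build instances on weighted spaces. We also use the following scaling rule: for
$a,b>0$,
\begin{equation}\label{eq:scale}\tag{S}
F\in\cF_d(L,\rho,D)\quad\Longrightarrow\quad
aF(\cdot/b)\in\cF_d\big(aL/b^s,\ \rho b/a^{1/s},\ bD\big).
\end{equation}

\section{Proof of the Lower Bound on the Rate}\label{app:rate}

In this section $C$ denotes constants that depend only on $s$ and $p$.

\paragraph{The family for $p\ge2$.}
Let $m=(s+1)p$ and $\ell=m/q=(s+1)(p-1)$. For $\sigma\in\{\pm1\}^n$ and
$z\in\R^n$ define
\[
y_i=\psi(\sigma_iz_i),\qquad S_i=\sum_{j<i}y_j^m,\qquad
G_\sigma(z)_i=-\sigma_i\,y_i^\ell\,\psi(S_i).
\]
This map is $C^s$, since $m,\ell>s$. It has four properties.

(1) \emph{It satisfies \eqref{A1} with $\rho=0$ and $z^*=\sigma$.} Indeed
$G_\sigma(\sigma)=0$, and
$G_\sigma(z)_i(z_i-\sigma_i)=y_i^\ell\psi(S_i)(1-\sigma_iz_i)\ge0$ because
$y_i=0$ when $\sigma_iz_i\ge1$.

(2) \emph{If $\sigma_iz_i\le0$, the germ at $z$ depends only on
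$\sigma_1,\dots,\sigma_i$.} Near $z$ we have $y_i=1$, so all later components
vanish.

(3) \emph{If $\sigma_iz_i\le0$ for some $i$, then $\|G_\sigma(z)\|_q>\half$.}
Here $S_1=0$ and $S_{n+1}\ge1$. Let $j\le n$ be the last index with
$S_j\le\half$. Then
$\|G_\sigma(z)\|_q^q\ge\sum_{i\le j}y_i^m=S_{j+1}>\half$.

(4) \emph{It has remainder constant $C$.} Let $\partial$ denote differentiation
along $u$, where $\|u\|_p=1$. For $a\in\{\ell,m\}$ and $1\le j\le s$,
\[
|\partial^jy_i^a|\le Cy_i^{a-s}|u_i|\le C\big(y_i^a+|u_i|^{a/s}\big).
\]
The last step follows by considering whether $|u_i|\le y_i^s$. Note that
$m/s\ge p$ and $\ell/s\ge p-1$. Let $i_1\le n$ be the last index with
$S_{i_1}(z)\le1$. The components after $i_1$ vanish near $z$, and
$\sum_{i\le i_1}y_i^m\le2$. For $i\le i_1$ we thus have $|\partial^jS_i|\le C$
and $|\partial^j\psi(S_i)|\le C$. Leibniz's rule gives
$|\partial^sG_\sigma(z)_i|\le C(y_i^\ell+|u_i|^{p-1})$ for these $i$, and so
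$\|\partial^sG_\sigma(z)\|_q\le C$.

\paragraph{Counting queries.}
Draw $\sigma$ uniformly, fix the random seed of the algorithm, and treat its
output as query $T+1$. At a query $z$, reveal the remaining signs in order, and
stop after the first one with $\sigma_iz_i\le0$ or when none is left. By (2),
the revealed signs determine the answer. Each new sign is independent of the
past and stops the process with probability at least $\half$. So at most
$2(T+1)$ signs are revealed in expectation. By (3), a $\half$-stationary output
forces all $n$ signs to be revealed. Success with probability $\half$ therefore
requires $T\ge n/4-1$.

\paragraph{The family for $p<2$.}
Work with functions on $\{\pm1\}^n$ under the uniform measure, and put
$(Rx)(\omega)=\ip{x,\omega}$. Then $R^*R=I$ and $\|Rx\|_{L_p}\le|x|$.
Khintchine's inequality gives $|x|\le\|Rx\|_{L_q}\le\sqrt q\,|x|$. Take
$G_\sigma$ from the case $p=2$, and use $R\circ G_\sigma\circ R^*$. This map has
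remainder constant $C$ from $L_p$ to $L_q$, and it satisfies \eqref{A1} with
$\rho=0$ at $R\sigma$, whose norm is at most $\sqrt n$. Properties (2) and (3)
hold with $R^*z$ in place of $z$, so the query bound is unchanged.

\paragraph{Scaling.}
In both cases the family lies in $\cF_d(Cs!,0,n^{1/\bar p})$. Apply
\eqref{eq:scale} with $a=2\epsilon$ and $b=(2Cs!\epsilon/L)^{1/s}$, and take
$n=\lfloor(D/b)^{\bar p}\rfloor$. We get $T\ge\frac14(D/b)^{\bar p}-2$, which
also holds trivially if $n=0$. This proves Theorem~\ref{thm:rate}.\qed

\section{Proofs for the Range of $\rho$}\label{app:threshold}

Until Section~\ref{app:cap}, let $s\ge3$ and $1<p\le s+1$. Fix
$0<\gamma<\gamma_{s,p}$ and $\delta>0$, and write $\kappa=\kappa(\gamma)$. We
will prove the following statement.

\begin{proposition}\label{prop:family}
There are $\epsilon_0>0$ and $B<\infty$ such that, for every $N\ge2$, there are
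$d$ and operators $F_1,\dots,F_N\in\cF_d(s!(1+\delta)^2,2\kappa,2)$ with two
properties. At each point they have at most $B$ distinct germs, and no point is
$\epsilon_0$-stationary for two of them.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Put $L_0=s!(1+\delta)^2$. Since $\rho>\rho^*_{s,p}$, we can choose $\gamma$ and
$\delta$ with $2\kappa(L_0/L)^{1/s}\le\rho$. Apply \eqref{eq:scale} with $b=D/2$
and $a=Lb^s/L_0$. The rescaled family lies in $\cF_d(L,\rho,D)$, and
$a\epsilon_0=cLD^s$ with $c$ independent of $N$ and $D$. For a fixed random
seed, an algorithm has at most $B^T$ transcripts on this family, so it succeeds
on at most $B^T$ members. Averaging over the seed, some member has success
probability at most $B^T/N$. Take $N\ge B^T/\beta$.
\end{proof}

Define $\Phi(f,u)=\ip{f,u}+\kappa\|f\|_q^{(s+1)/s}$. With $\rho=2\kappa$,
inequality \eqref{A1} reads $\Phi(F(z),z-z^*)\ge0$. By \eqref{eq:conj}, for every
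vector $Y$,
\begin{equation}\label{eq:young}
\Phi(f,u)\ge\ip{f,u-Y}-\gamma\|Y\|_p^{s+1}.
\end{equation}

\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:ramp}
There is $R=R(s,\delta)$ such that, in every finite dimension and for every
$b>0$, there is a bounded $C^{s-1}$ map $\Psi_b:\ell_{s+1}\to\ell_{(s+1)/s}$
with remainder constant $1+\delta$ of the form
$\Psi_b(x)_j=\chi(x)(x_j-b)_+^s$. Here $\chi(x)=1$ for $\|x\|_{s+1}\le1$ and
$\chi(x)=0$ for $\|x\|_{s+1}\ge R$.
\end{lemma}

\begin{proof}
Take $\chi(x)=\psi(\beta\log\sum_j|x_j|^{s+1})$ with $\chi(0)=1$ and
$0<\beta\le1$. Differentiate along a unit vector of $\ell_{s+1}$. H\"older's
inequality gives $|\partial^i\sum_j|x_j|^{s+1}|\le C_s\|x\|_{s+1}^{s+1-i}$, and
hence $|\partial^i\chi|\le C_s\beta\|x\|_{s+1}^{-i}$, for $1\le i\le s$. It also
gives $\|\partial^{s-i}(x-b)_+^s\|_{(s+1)/s}\le s!\|x\|_{s+1}^i$ for
$0\le i\le s$, almost everywhere on the line. By Leibniz's rule,
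$\|\partial^s\Psi_b\|_{(s+1)/s}\le s!(1+C_s'\beta)$ almost everywhere. Choose
$\beta\le\delta/C_s'$.
\end{proof}

For a function $\phi$ on $\Z^k$ and $a\in\R^k$, let
\[
\phi_a=\sum_{c\in\Z^k}\ \prod_{l=1}^k(1-|a_l-c_l|)_+\ \phi(\cdot-c).
\]
This is a convex combination of translates of $\phi$, continuous in $a$.

\begin{lemma}\label{lem:bump}
For $k\ge1$ and $0<\lambda<1$ there are finitely supported functions
$\alpha,\phi\ge0$ on $\Z^k$ with the following properties. The operator $A$ of
convolution with $\alpha$ has norm $1$ from $\ell_p$ to $\ell_{s+1}$. Moreover
$\|\phi\|_p=1$, and $\|A\phi_a\|_{s+1}\ge1-\lambda$ for all $a\in\R^k$.
\end{lemma}

\begin{proof}
Define $r$ by $\frac1r=1+\frac1{s+1}-\frac1p$. Then $1\le r<\infty$, because
$p\le s+1$. Young's inequality states that
$\|\alpha*\phi\|_{s+1}\le\|\alpha\|_r\|\phi\|_p$. Let $\alpha$ be the indicator
of $[n]^k$. Testing on the indicator of $[2n]^k$ shows that convolution with
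$\alpha$ has norm at least $2^{-k/p}n^{k/r}$. For $c\in\{0,1\}^k$ we have
$\|\alpha-\alpha(\cdot-c)\|_r\le(2kn^{k-1})^{1/r}$.

Take $n$ large and normalize $\alpha$ so that $\|A\|=1$. Then
$\|A\phi-A\phi_c\|_{s+1}\le\lambda/2$ for all unit vectors $\phi$ and all
$c\in\{0,1\}^k$. Since $\alpha\ge0$, there is a finitely supported unit vector
$\phi\ge0$ with $\|A\phi\|_{s+1}\ge1-\lambda/2$. The claim follows by convexity
for $a\in[0,1]^k$, and by translation for all $a$.
\end{proof}

\begin{lemma}\label{lem:dense}
Every $\varphi\in C_c^\infty(\R^n)$ is a limit, in the norm
$\|\varphi\|_\infty+\|\nabla\varphi\|_\infty$, of finite linear combinations of
the functions $(1+|x-c|^2)^{-1}$, $c\in\R^n$.
\end{lemma}

\begin{proof}
We have
$(1+|x|^2)^{-1}=\int_0^\infty e^{-u}e^{-u|x|^2}du
=\int e^{i\ip{\xi,x}}\pi(\xi)\,d\xi$,
where $\pi>0$ is a mixture of Gaussian densities with finite first moment.
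Consider the $C^1$ functions that vanish at infinity together with their
gradients. A bounded functional on this space has the form
$\mathcal L\varphi=\int\varphi\,d\nu_0+\sum_j\int\partial_j\varphi\,d\nu_j$ with
finite signed measures $\nu_j$. Let $\widehat{\mathcal L}(\xi)=O(1+|\xi|)$ be
this expression evaluated at $e^{i\ip{\xi,\cdot}}$. If $\mathcal L$ annihilates
all the given functions, then by Fubini's theorem the integrable function
$\pi\widehat{\mathcal L}$ has zero Fourier transform. Hence
$\widehat{\mathcal L}=0$, and Fourier inversion shows that $\mathcal L$ vanishes
on $C_c^\infty$. The Hahn--Banach theorem completes the proof.
\end{proof}

\subsection{Realizing Auxiliary Equations by a Quadratic Map}

Fix $\epsilon_0>0$. We show that it suffices to verify the required inequalities
on the solution set of auxiliary equations. Constants in this subsection may
depend on the dimension. They do not affect $\epsilon_0$ or $B$.

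\begin{definition}
Let $H=(H',H'')$ be a continuous self-map of $\R^{n'}\times\R^{n''}$, whose
points we write as $x=(x',x'')$, and let $U\subseteq\R^{n'}$ be open. The triple
$(H,x_*,U)$ is \emph{admissible} if:
\begin{enumerate}
\item[(a)] $H(x_*)=0$, $H$ is $C^1$ near $x_*$, and $\nabla H(x_*)$ is invertible;
\item[(b)] $\ip{H(x),x}\ge c|x|^2-C$ for some $c,C>0$ and all $x$;
\item[(c)] $\Phi(H'(x),x'-x_*')>0$ whenever $H''(x)=0$ and $x\ne x_*$;
\item[(d)] $\|H'(x)\|_q>\epsilon_0$ whenever $H''(x)=0$ and $x'\notin U$.
\end{enumerate}
It is \emph{strict} if it is admissible with no auxiliary block, that is, with
$n''=0$.
\end{definition}

In a strict triple, $H$ satisfies \eqref{A1} with $\rho=2\kappa$, and all its
$\epsilon_0$-stationary points lie in $U$.

Conditions (a) and (b) already control $H$ near $x_*$ and at infinity. By (a),
$|x-x_*|\le C_1|H(x)|$ near $x_*$. Since $(s+1)/s<2$,
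\begin{equation}\label{eq:near}
\Phi(H(x),x-x_*)\ge\kappa\|H(x)\|_q^{\frac{s+1}s}-C_1|H(x)|^2>0
\end{equation}
on a punctured ball around $x_*$. By (b) and \eqref{eq:young} with $Y=-x_*$,
for all large $|x|$,
\begin{equation}\label{eq:far}
\Phi(H(x),x-x_*)\ge c|x|^2-C-\gamma\|x_*\|_p^{s+1}>0
\quad\text{and}\quad\|H(x)\|_q>\epsilon_0.
\end{equation}

\begin{lemma}\label{lem:shrink}
Let $(H,x_*,U)$ be admissible, and define
$H^\tau(x',\tau x'')=(H'(x),H''(x)/\tau)$. For all small $\tau>0$, the triple
$(H^\tau,(x_*',\tau x_*''),U\times\R^{n''})$ is strict.
\end{lemma}

\begin{proof}
The change of variables preserves the pairing, so (a) and (b) persist.
Condition (c) for the new triple asks that
\[
\Phi_\tau(x)=\ip{H(x),x-x_*}+\kappa\|(H'(x),H''(x)/\tau)\|_q^{\frac{s+1}s}
\]
be positive for $x\ne x_*$. These continuous functions increase as $\tau$
decreases. For each $x\ne x_*$ they are eventually positive: by (c) if
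$H''(x)=0$, and because they tend to infinity otherwise. By \eqref{eq:near} and
\eqref{eq:far}, the points $x\ne x_*$ with $\Phi_1(x)\le0$ form a compact set.
It is covered by the increasing open sets $\{\Phi_\tau>0\}$, hence by one of
them.

Similarly, for $\tau\le1$ the sets
$\{x:x'\notin U,\ \|(H'(x),H''(x)/\tau)\|_q\le\epsilon_0\}$ are compact and
nested. By (d) their intersection is empty, so they are empty for small $\tau$.
\end{proof}

\begin{lemma}\label{lem:realize}
For $\theta\in[N]$, let $(H_\theta,x_\theta,U_\theta)$ be admissible, where
\[
H_\theta(x)=(E_\theta(x'),0)+\Lambda x+G(x).
\]
Suppose that each $E_\theta$ is bounded and $C^1$, that the matrix $\Lambda$ has
positive definite symmetric part, and that $G$ is bounded, continuous, and $C^1$
near each $x_\theta$. Then there are $d$ and a polynomial map $Q:\R^d\to\R^d$ of
degree at most two such that, for every $\theta$, the operator
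\[
F_\theta(x',v)=(E_\theta(x'),0)+Q(x',v)
\]
forms a strict triple $(F_\theta,z_\theta,U_\theta\times\R^{d-n'})$ with
$\|z_\theta\|_p\le\|x_\theta'\|_p+1$.
\end{lemma}

\begin{proof}
The family is finite, so each parameter below can be chosen to work for all
$\theta$ at once.

\emph{Step 1: shrinking.} Apply Lemma~\ref{lem:shrink}. The form of $H_\theta$
and the hypotheses on $\Lambda$ and $G$ are preserved. Keeping the same names,
we now have strict triples on $\R^n$, $n=n'+n''$, with
$H_\theta=\widetilde E_\theta+\Lambda+G$ and
$\widetilde E_\theta(x)=(E_\theta(x'),0)$. For small $\tau$ their zeros have
norm at most $\|x'_\theta\|_p+\frac13$.

\emph{Step 2: approximation.} Cut off $G$, mollify, and apply
Lemma~\ref{lem:dense} to each component. This gives uniformly bounded maps
$G_\nu$, each a finite sum
\begin{equation}\label{eq:sum}
G_\nu(x)=\sum_j\frac{g_j}{1+|x-c_j|^2},\qquad g_j,c_j\in\R^n,
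\end{equation}
that converge to $G$ locally uniformly, and in $C^1$ near each $x_\theta$. We
claim that $H_{\theta,\nu}=\widetilde E_\theta+\Lambda+G_\nu$ is strict for large
$\nu$, with the same open set and a zero $x_{\theta,\nu}\to x_\theta$.

Let $J=\nabla H_\theta(x_\theta)$. On a small closed ball around $x_\theta$,
independent of $\nu$, the map $x\mapsto x-J^{-1}H_{\theta,\nu}(x)$ is
$\half$-Lipschitz for large $\nu$ and moves the center by $o(1)$. This gives a
nondegenerate zero $x_{\theta,\nu}\to x_\theta$ and the bound
$|x-x_{\theta,\nu}|\le2\|J^{-1}\|\,|H_{\theta,\nu}(x)|$ on that ball. If the
ball is small enough, \eqref{eq:near} therefore holds on it, except at
$x_{\theta,\nu}$, for all large $\nu$. Condition (b) is uniform in $\nu$, so
\eqref{eq:far} holds outside a fixed ball. What remains of (c) and (d) consists
of strict inequalities on fixed compact sets, and these survive uniform
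convergence. Fix a large $\nu$, so that also
$\|x_{\theta,\nu}-x_\theta\|_p\le\frac13$.

\emph{Step 3: reduction to degree two.} For each term of \eqref{eq:sum},
introduce auxiliary variables $(a_j,b_j)\in\R\times\R^n$. For $P>0$ set
\[
\widehat H'_\theta=\widetilde E_\theta(x)+\Lambda x+\sum_ja_jg_j,\qquad
\widehat H''_j=P\big(a_j+\ip{x-c_j,b_j}-1,\ \ b_j-a_j(x-c_j)\big).
\]
The equations $\widehat H''=0$ have the unique solution
$a_j=(1+|x-c_j|^2)^{-1}$, $b_j=a_j(x-c_j)$. There
$\widehat H'_\theta=H_{\theta,\nu}(x)$, which gives (c) and (d). The Jacobian of
$\widehat H''$ in the auxiliary variables is $P$ times the sum of the identity
and a skew-symmetric matrix, so it is invertible. Its Schur complement at the
zero is $\nabla H_{\theta,\nu}(x_{\theta,\nu})$, which gives (a). Finally,
\[
\ip{\widehat H''_j,(a_j,b_j)}=P(a_j^2+|b_j|^2-a_j).
\]
For large $P$, these terms and $\ip{\Lambda x,x}$ dominate the cross terms
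$a_j\ip{g_j,x}$, which gives (b).

The new triples are thus admissible. Apart from $\widetilde E_\theta$, the new
map is quadratic and independent of $\theta$. Apply Lemma~\ref{lem:shrink} once
more, with $\tau$ so small that the new coordinates of each zero have norm at
most $\frac13$.
\end{proof}

\subsection{The Hidden Part of the Operator}

\paragraph{Parameters.}
We choose the following objects in order. None depends on $N$.
\begin{enumerate}
\item By \eqref{eq:dual}, there is $y$ with $\E y=1$ and
$\sigma:=\|y-1\|_{L_p}>\gamma\|y\|_{L_p}^{s+1}$. After perturbing its
probabilities to rational values and renormalizing its mean, we may regard $y$ as
a function on $\Omega=\Z/m\Z$ with the uniform measure, where $m\ge2$. Choose
$v$ with $\|v\|_{L_q}=1$ and $\E[v(y-1)]=\sigma$. Put $k=m-1$, and let $y_i,v_i$
be the cyclic shifts of $y,v$ by $i$, for $0\le i\le k$. Note that
$\frac1m\sum_iy_i\equiv1$.
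\item Choose $0<\lambda<1/(8m)$ so small that
$c_0:=(1-\lambda)^{s+2}(1-8m\lambda)\sigma-\gamma\|y\|_{L_p}^{s+1}>0$.
\item Take $A$ and $\phi$ from Lemma~\ref{lem:bump}. Choose an integer $\ell$
such that, for all $a$, both $\phi_a$ and $A\phi_a$ are supported in
$\{j:\|j-a\|_\infty\le\ell\}$.
\item Choose $0<\eta\le\frac14$ with $\lambda/(2\eta)>\ell+1$. Then choose
$0<r\le1$ with $2\gamma r^{s+1}\le\delta\eta^{s+1}$.
\item Choose $b>0$ so small that, for all $a$, the vector $x=rA\phi_a$ satisfies
\begin{equation}\label{eq:b}
\sum_j(x_j-b)_+^sx_j\ge(1-\lambda)^{s+2}r^{s+1}.
\end{equation}
This is possible because $0\le x_j\le1$, so the sum is at least
$\|x\|_{s+1}^{s+1}-sb(2\ell+1)^k$.
\item Put $c_1=\min\{c_0r^{s+1},\delta\eta^{s+1}\}$, and choose $\epsilon_0>0$
with $3\epsilon_0+\kappa\epsilon_0^{(s+1)/s}<c_1/4$.
\end{enumerate}

\paragraph{The maps $E_\theta$.}
Given $N$, let $I=\{1-\ell,\dots,N+\ell\}^k$, and restrict $A$ to an $I\times I$
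matrix. Its entries are nonnegative and its norm is at most $1$. We work on
\[
X=L_p(I\times\Omega)\oplus_p\ell_p^N,
\]
with counting measure on $I$. Write $w=(\xi,\zeta)\in X$ and
$\bar\xi(i)=\E_\omega\xi(i,\omega)$. For $\theta\in[N]$ and $j\in I$, let
$\rk(\theta,j)=\#\{l\in[k]:j_l<\theta\}$. Define
$E_\theta=(E^1_\theta,E^2_\theta):X\to X^*$ by
\[
E^1_\theta(w)(i,\omega)=-\sum_{j\in I}A_{ji}\,\Psi_b(A\bar\xi)_j\,
v_{\rk(\theta,j)}(\omega),\qquad
E^2_\theta(w)=-\delta\,\Psi_\eta(\zeta)_\theta\,e_\theta.
\]

\begin{lemma}\label{lem:hidden}
Each $E_\theta$ is bounded and $C^{s-1}$, with remainder constant
$(1+\delta)^2$. At any point, the maps $E_1,\dots,E_N$ have at most
$B=(1+k(R/b)^{s+1})(1+(R/\eta)^{s+1})$ distinct germs.
\end{lemma}

\begin{proof}
The linear maps $w\mapsto A\bar\xi$ and $w\mapsto\zeta$ have norm at most $1$
into $\ell_{s+1}$. Since $A$ is nonnegative, the function
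$(i,\omega)\mapsto\sum_jA_{ji}c_jv_{\rk(\theta,j)}(\omega)$ has $L_q$-norm at
most $\|A^\top(|c_j|)_j\|_q\le\|c\|_{(s+1)/s}$. By Lemma~\ref{lem:ramp},
$E^1_\theta$ and $E^2_\theta$ are bounded and $C^{s-1}$, with remainder
constants $1+\delta$ and $\delta(1+\delta)$.

If $\|A\bar\xi\|_{s+1}>R$, every $E^1_\theta$ vanishes near $w$. Otherwise only
the indices $j$ with $(A\bar\xi)_j\ge b$ contribute near $w$, and there are at
most $(R/b)^{s+1}$ of them. Their coordinates cut $[N]$ into at most
$1+k(R/b)^{s+1}$ intervals, on each of which all the relevant ranks are constant.
Likewise, $E^2_\theta$ vanishes near $w$ for all but at most $(R/\eta)^{s+1}$
values of $\theta$.
\end{proof}

\paragraph{A point for each distribution.}
Let $\Delta$ be the probability simplex in $\R^N$. For $t\in\Delta$, the quantile
function is $\vartheta_t(u)=1+\#\{\theta<N:t_1+\dots+t_\theta<u\}$, where
$0<u<1$. Define $a(t)\in[1,N]^k$ by
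\[
a_l(t)=\frac1{2\lambda}\int_{l/m-\lambda}^{l/m+\lambda}\vartheta_t(u)\,du.
\]
This is continuous in $t$, by dominated convergence. Put
\[
h(t)=\min\{1,2(1-\|t\|_\infty)\}\cdot(r\phi_{a(t)}\otimes1,\,0),\qquad
W(t)=h(t)+(0,t),
\]
and $w_\theta=W(e_\theta)=(0,e_\theta)$. The map $W$ is continuous, and
$\|W(t)-w_\theta\|_p\le3$. For $f\in X^*$ let
\[
\Gamma_\theta(t,f)=\Phi\big(f+E_\theta(W(t)),\ W(t)-w_\theta\big).
\]

\begin{lemma}\label{lem:average}
For all $t\in\Delta$ and $f\in X^*$, we have
$\sum_\theta t_\theta\Gamma_\theta(t,f)\ge c_1(1-\|t\|_\infty)$.
\end{lemma}

\begin{proof}
Let $(\theta,Y)$ be any finitely valued random pair with $\theta\sim t$ and
$\E Y=h(t)$. Apply \eqref{eq:young}, using
$W(t)-w_\theta=h(t)+(0,t-e_\theta)$, and take expectations. The terms
containing $f$ cancel, and we obtain
\begin{equation}\label{eq:avg}
\sum_\theta t_\theta\Gamma_\theta(t,f)\ge
\delta\sum_\theta t_\theta(1-t_\theta)(t_\theta-\eta)_+^s
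+\E\big[\ip{E_\theta(W(t)),h(t)-Y}-\gamma\|Y\|_p^{s+1}\big].
\end{equation}

If $\|t\|_\infty\ge2\eta$, take $Y=h(t)$. The largest coordinate of $t$
contributes at least $2\delta\eta^{s+1}(1-\|t\|_\infty)$ to the sum on the right.
The expectation is at least $-2\gamma r^{s+1}(1-\|t\|_\infty)$. The claim follows
from the choice of $r$.

Suppose now that $\|t\|_\infty<2\eta$. With $a=a(t)$ we have
$h(t)=(r\phi_a\otimes1,0)$. Draw $u$ uniformly from $(0,1)$, and set
\[
\theta=\vartheta_t(u),\qquad i=\lfloor mu\rfloor,\qquad
Y=(r\phi_a\otimes y_i,\,0).
\]
Then $\theta\sim t$, $\E Y=h(t)$ and $\|Y\|_p\le r\|y\|_{L_p}$. Writing
$x=rA\phi_a$, so that $\|x\|_{s+1}\le1$, we find
\begin{equation}\label{eq:pair}
\ip{E_\theta(W(t)),h(t)-Y}
=\sum_j(x_j-b)_+^sx_j\ \E_\omega\big[v_{\rk(\theta,j)}(y_i-1)\big].
\end{equation}
Each inner expectation is at least $-\sigma$, and it equals $\sigma$ if
$\rk(\theta,j)=i$.

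Call $u$ good if $|u-l/m|\ge2\lambda$ for all $l\in[k]$. This event has
probability at least $1-4m\lambda$. For any $u_1<u_2$,
\[
u_2-u_1\le(\vartheta_t(u_2)-\vartheta_t(u_1)+1)\|t\|_\infty.
\]
Hence, if $u$ is good and $u>l/m$, then $\theta-a_l\ge\lambda/(2\eta)-1>\ell$.
If $u$ is good and $u<l/m$, then likewise $a_l-\theta>\ell$. So for good $u$,
every $j$ in the support of $x$ has $\rk(\theta,j)=\#\{l\in[k]:l/m<u\}=i$.

By \eqref{eq:b}, the expectation of \eqref{eq:pair} is therefore at least
$(1-8m\lambda)\sigma(1-\lambda)^{s+2}r^{s+1}$. The right side of
\eqref{eq:avg} is then at least $c_0r^{s+1}\ge c_1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:family}}

Identify $X$ and $X^*$ with $\ell_p^n$ and $\ell_q^n$. Define a continuous map
$g=(g_\theta)_{\theta\in[N]}$ by
\[
g_\theta(t,f)=\Gamma_\theta(t,f)-\frac{c_1}2(1-t_\theta).
\]
Since $\sum_\theta t_\theta(1-t_\theta)\le1-\|t\|_\infty^2\le2(1-\|t\|_\infty)$,
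Lemma~\ref{lem:average} gives
\begin{equation}\label{eq:gavg}
\ip{g(t,f),t}\ge0\qquad\text{for all }t\in\Delta,\ f\in\R^n.
\end{equation}

Let $\Pi_\Delta$ be the Euclidean projection onto $\Delta$, and $\Pi_0$ the
projection onto the Euclidean ball of radius $R_0$ about the origin. Here
$R_0>\sup_{\theta,w}|E_\theta(w)|$ is a large number, which may depend on $N$.
For $(w,f,u)\in\R^n\times\R^n\times\R^N$, put
$S=\Pi_\Delta(u-g(\Pi_\Delta u,f))$ and
\begin{align*}
H'_\theta(w,f,u)&=E_\theta(w)+f+w-W(S),\\
H''_\theta(w,f,u)&=\big(W(S)-w+f-\Pi_0f,\ \ u-S\big).
\end{align*}
The auxiliary block is $(f,u)$. Let
\[
f_\theta=-E_\theta(w_\theta)=(0,\delta(1-\eta)^se_\theta),\qquad
x_\theta=(w_\theta,f_\theta,e_\theta),
\]
and let $U_\theta=\{(\xi,\zeta):\zeta_\theta>\zeta_{\theta'}\text{ for all }
\theta'\ne\theta\}$. We check that $(H_\theta,x_\theta,U_\theta)$ is admissible.

\emph{Condition (a).} We have $g_\theta(e_\theta,f_\theta)=0$. For
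$\theta'\ne\theta$ we have $E_{\theta'}(w_\theta)=0$, so
$g_{\theta'}(e_\theta,f_\theta)\ge\delta(1-\eta)^s-c_1/2>0$. Thus coordinate
$\theta$ of $u-g(\Pi_\Delta u,f)$ exceeds every other coordinate by more than
$1$, at $x_\theta$ and hence nearby. It follows that $S=e_\theta$ near
$x_\theta$. Also $\Pi_0f=f$ there, so locally
\[
H_\theta=(E_\theta(w)+f+w-w_\theta,\ \ w_\theta-w,\ \ u-e_\theta).
\]
This vanishes at $x_\theta$ and has an invertible Jacobian.

\emph{Condition (b).} We can write $H_\theta=(E_\theta,0)+\Lambda+G$, where
\[
\Lambda(w,f,u)=(w+f,\,f-w,\,u),\qquad G=(-W(S),\,W(S)-\Pi_0f,\,-S).
\]
Here $\ip{\Lambda x,x}=|x|^2$. The map $G$ is bounded, continuous, independent
of $\theta$, and affine near each $x_\theta$. This gives (b), and also the
structural hypotheses of Lemma~\ref{lem:realize}.

\emph{Conditions (c) and (d).} Suppose that $H''_\theta=0$. Then $t:=u=S$ lies
in $\Delta$, and $t=\Pi_\Delta(t-g(t,f))$. Optimality of this projection,
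together with \eqref{eq:gavg}, gives
\[
g_\theta(t,f)\ge\ip{g(t,f),t}\ge0.
\]

First let $|f|\le R_0$. Then $w=W(t)$ and $H'_\theta=E_\theta(w)+f$, so
\begin{equation}\label{eq:final}
\Phi(H'_\theta,w-w_\theta)=\Gamma_\theta(t,f)\ge\frac{c_1}2(1-t_\theta).
\end{equation}
This is positive if $t\ne e_\theta$. If $t=e_\theta$, then $w=w_\theta$ and the
left side is $\kappa\|f-f_\theta\|_q^{(s+1)/s}$, which vanishes only at
$x_\theta$. This proves (c). If $\|H'_\theta\|_q\le\epsilon_0$, the left side of
\eqref{eq:final} is at most $3\epsilon_0+\kappa\epsilon_0^{(s+1)/s}<c_1/4$. Then
$t_\theta>\half$ and $w\in U_\theta$, which proves (d).

Now let $|f|>R_0$. Then $w-W(t)=cf$ for some $c>0$, and
$H'_\theta=E_\theta(w)+(1+c)f$. Hence $\ip{H'_\theta,f}\ge0$ and
\[
\Phi(H'_\theta,w-w_\theta)\ge
\kappa\|H'_\theta\|_q^{\frac{s+1}s}-3\|H'_\theta\|_q.
\]
Since $|H'_\theta|\ge R_0-\sup|E_\theta|$, both (c) and (d) hold once $R_0$ is
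large enough.

Lemma~\ref{lem:realize} now gives operators $F_\theta=(E_\theta,0)+Q$ that
satisfy \eqref{A1} with $\rho=2\kappa$, at zeros of norm at most
$\|w_\theta\|_p+1=2$. Since $\deg Q\le2\le s-1$, the map $Q$ has no Taylor
remainder. It is also independent of $\theta$. The smoothness constant and the
bound $B$ on the number of germs therefore follow from Lemma~\ref{lem:hidden}.
Finally, the $\epsilon_0$-stationary points of $F_\theta$ lie in
$U_\theta\times\R^{d-n}$, and these sets are pairwise disjoint.\qed

\subsection{Proof of Proposition~\ref{prop:cap}}\label{app:cap}

Now let $s\ge1$ and $1<p<\infty$ be arbitrary, and fix an even integer $m\ge p$.
For $\theta\in[N]$ and $(x,\zeta)\in\R\times\R^N$, put
\[
b_\theta(\zeta)=\psi\big(3^m\|\zeta-e_\theta\|_m^m\big),\qquad
F_\theta(x,\zeta)=\big((-x)_+^s+\delta(1-b_\theta(\zeta)),\ 0\big).
\]
By H\"older's inequality and $\|\cdot\|_m\le\|\cdot\|_p$, the function $b_\theta$
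has a remainder constant $C$ independent of $N$. So $F_\theta$ has remainder
constant $1+C\delta$. It vanishes at $z^*=(0,e_\theta)$. Since
$x\ge-\|F_\theta(z)\|_q^{1/s}$ at $z=(x,\zeta)$,
\[
\ip{F_\theta(z),z-z^*}=x\|F_\theta(z)\|_q\ge-\|F_\theta(z)\|_q^{\frac{s+1}s}.
\]
Thus $F_\theta\in\cF_{N+1}(s!(1+C\delta),2,1)$.

The closed supports of the $b_\theta$ are disjoint. Outside its own support,
$F_\theta$ has norm at least $\delta$ and the same germ as
$((-x)_+^s+\delta,0)$. Fix a random seed and run the algorithm on this last
operator. Its queries and output meet at most $T+1$ supports, and for every
other $\theta$ it fails to find a $\frac\delta2$-stationary point of $F_\theta$.
Some $\theta$ therefore has success probability at most $(T+1)/N$. Choose
$\delta$ with $2(s!(1+C\delta)/L)^{1/s}\le\rho$, rescale by \eqref{eq:scale},
and take $N\ge(T+1)/\beta$.\qed

\end{document}
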